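# Stepwise knot selection is inconsistent for linear and quadratic splines with two or more knots

Claude

*Autonomous unpublished manuscript*

**Abstract:** Knots of regression splines are often found by adding one knot at a time and then deleting those that are not needed. This paper determines when that search returns the right number of knots. The regression function is a fixed linear or quadratic spline with simple knots, observed at $n$ equally spaced points with iid Gaussian errors of fixed variance. The criterion charges between $(1+\eta)\log n$ and a power of $\log n$ per knot. This covers the second derivative segmentation algorithm of Aue, Lee and Wang (2012). The probability of a correct count tends to one if the spline has at most one knot, and to zero for *every* spline with two or more. In the second case some true knot is reported at least twice, and is not located within any logarithmic factor of the root-$n$ rate. Under the same assumptions, for splines of any positive degree, the search nevertheless stops after $O(\log\log n)$ steps and estimates the curve at a nearly parametric rate. One relocation pass restores the correct count.

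**AMS 2000 subject classifications:** Primary 62G08; secondary 41A15.

**Keywords and phrases:** Break point detection, greedy algorithm, minimum description length, regression spline, total positivity.

## 1. Introduction

Forward addition followed by backward deletion is a standard way to place the knots of a regression spline; see Friedman and Silverman (1989), Friedman (1991) and Stone et al. (1997). Aue, Lee and Wang (2012) use it to cut a curve into pieces of constant second derivative, each of which then receives its own bandwidth. Their consistency theorem concerns the global minimizer of a minimum description length (MDL) criterion, with a known number of break points and vanishing noise. They conjecture that the number need not be known. What they compute, however, is the output of the stepwise search. This paper asks whether that output recovers the true segmentation at a fixed noise level.

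Earlier work points in both directions. Jumps in the mean can be estimated one at a time (Bai, 1997; Fryzlewicz, 2014). In sparse linear regression, a deletion stage repairs the mistakes of forward selection under eigenvalue conditions (Ing and Lai, 2011; Zhang, 2011), but these conditions fail for neighboring knots. For changes in slope, global penalized least squares is consistent under suitable logarithmic penalties (Fearnhead, Maidstone and Letchford, 2019; Do, Do and McKinley, 2026). On the other hand, the best *single* knot can be far from all true knots (Yang, 2017; Baranowski, Chen and Fryzlewicz, 2019). This defeats binary segmentation, but it does not settle the stepwise method, which can delete an early mistake. Zhou and Shen (2001) pointed out that knots already in the model can interfere with the placement of new ones, and proposed relocating them. Elvira et al. (2021) study noiseless recovery by orthogonal matching pursuit over continuous dictionaries. To our knowledge, consistency of the full addition and deletion procedure for the number of knots has not been decided.

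We show that for linear and quadratic splines, in the setting of Section 2, the procedure is consistent if and only if there is at most one true knot. There are no exceptional configurations, and large or well separated changes do not help. The mechanism has three parts.

1. When two true knots remain to be found, each pulls the best new knot away from the other. The search therefore approaches them without hitting either.
2. The approach is doubly exponentially fast.
3. Once a selected knot is close to a true knot, it absorbs most of the information about that knot's position. The next knot is then placed so noisily that it cannot replace its neighbor.

Section 2 specifies the procedure, Section 3 states the results, and Section 4 discusses their scope. All proofs are in the appendices.

## 2. The stepwise method

### 2.1. Background

Fix an integer $d\ge1$. The observations are
$$y_i=f(x_i)+\varepsilon_i,\qquad x_i=i/n,\qquad \varepsilon_i\sim\text{iid }N(0,\sigma^2),\qquad i=1,\dots,n,$$
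where $\sigma>0$ and
$$f(x)=p(x)+\sum_{j=1}^{B^0}\beta_j\frac{(x-\tau_j)_+^d}{d!}\tag{1}$$
do not depend on $n$. Here $p$ is a polynomial of degree at most $d$, all $\beta_j\neq0$, and $0<\tau_1<\dots<\tau_{B^0}<1$. Thus $f^{(d)}$ is piecewise constant with $B^0$ break points. We write $\langle a,b\rangle=n^{-1}\sum a_ib_i$ and $\|a\|^2=\langle a,a\rangle$.

### 2.2. Differencing

Put $m=n-d$ and let $z=Dy\in\mathbb R^m$ be the vector of $d$-th differences of the data. Its covariance matrix is $\sigma^2V$, where $V=DD^T$. A break between $z_i$ and $z_{i+1}$ is labeled by the *knot* $i/n$, so that a segmentation is a subset $S$ of $\mathbb T=\{1/n,\dots,(m-1)/n\}$. Define
$$\phi_{i/n}(x_l)=n^{-d}\binom{l-i-1}{d}1\{l>i\}.$$
Uniformly, $\phi_t(x)=(x-t)_+^d/d!+O(1/n)$. Let $\mathcal V_S$ be spanned by the polynomials of degree at most $d$ and the $\phi_t$, $t\in S$. Let $\Pi_S$ be the orthogonal projection onto $\mathcal V_S$, and put
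$$Q_S=I-\Pi_S,\qquad R(S)=\|Q_Sy\|^2 .$$
A vector $\theta$ lies in $\mathcal V_S$ exactly when $D\theta$ is constant on the segments. Moreover,
$$(z-g)^TV^{-1}(z-g)=\min\{n\|y-\theta\|^2:D\theta=g\}.$$
Hence the generalized least squares fit of a step function to $z$ has residual sum of squares $nR(S)$.

### 2.3. The criterion

If $S$ has segment lengths $m_1,\dots,m_{|S|+1}$, let
$$\mathcal C(S)=m\log R(S)+\pi_n(|S|)+\kappa\sum_j\log m_j,\tag{2}$$
where $\kappa\ge0$ is fixed. We assume that for some fixed $\eta>0$ and $A>1$, all large $n$ and all $B$,
$$(1+\eta)\log n\le\pi_n(B+1)-\pi_n(B)\le\lambda_n\le(\log n)^A.\tag{3}$$
A segmentation is *admissible* if every $m_j$ is at least a fixed integer $m_0\ge1$.

Up to a constant, twice the MDL criterion of Aue, Lee and Wang (2012) is the case $d=2$, $\kappa=1$, $m_0=5$ and $\pi_n(B)=2\log(B+1)+2B\log(m-1)$. The BIC with two parameters per knot is the case $\kappa=0$ and $\pi_n(B)=2B\log n$.

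### 2.4. Stepwise minimization

Start from $S_0=\emptyset$. Obtain $S_{k+1}$ from $S_k$ by the admissible addition of one knot that gives the smallest value of $\mathcal C$, taking the leftmost knot in a tie. The forward pass stops at the first $\hat k$ with $\mathcal C(S_{\hat k+1})\ge\mathcal C(S_{\hat k})$. In the proofs, the path $(S_k)$ is continued beyond $\hat k$.

The backward pass starts from $S_{\hat k}$ and repeatedly makes the best single deletion, as long as this lowers $\mathcal C$. Its output is $\hat S$. Put $\hat B=|\hat S|$ and $\hat f=\Pi_{\hat S}y$.

### 2.5. Relocation

The following extra pass is not part of the standard method. Split $\hat S$ into groups by cutting at all gaps longer than $r_n=1/\log n$. For each group $\mathcal K$, put $S^-=\hat S\setminus\mathcal K$ and minimize $R(S^-\cup\{t\})$ over $t\in\mathbb T$ within $r_n/2$ of $\mathcal K$. Keep the minimizer if the minimum is below $(1-n^{-1/2})R(S^-)$. Let $\tilde S$ be the set of points kept.

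## 3. Theoretical properties

Throughout this section the model of Section 2.1 and condition (3) are assumed.

**Theorem 3.1.** *Let $d\in\{1,2\}$.*

*(a) If $B^0\le1$, then $P(\hat B=B^0)\to1$.*

*(b) If $B^0\ge2$, then $P(\hat B>B^0)\to1$. Moreover, for every fixed $a>0$, with probability tending to one there is a true knot $\tau_j$ such that*
$$\operatorname{dist}(\tau_j,S_{\hat k})>n^{-1/2}(\log n)^a$$
*and at least two points of $\hat S$ lie within $(\log n)^{-a}$ of $\tau_j$.*

The displayed inequality concerns the whole forward set. A better deletion rule therefore cannot supply the missing accuracy. Nor does it help to raise the penalty by a power of $\log n$.

The failure is hard to see in the fitted curve, as the next result shows.

**Theorem 3.2.** *Let $d\ge1$ and $B^0\ge1$. There is a constant $C$ such that, with probability tending to one,*
$$\hat k\le C\log\log n,\qquad\|\hat f-f\|^2\le C\frac{\lambda_n\log\log n}{n},$$
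$$\max_j\operatorname{dist}(\tau_j,\hat S)\le C\Big(\frac{\lambda_n\log\log n}{n}\Big)^{1/(2d+1)}.$$

The first cause of the failure is present without noise. For $t_1,\dots,t_k\in[0,1]$, let $\rho(t_1,\dots,t_k)$ be the $L^2[0,1]$ distance from $f$ to the splines of degree $d$ with these knots. Repeated knots lower the smoothness in the usual way. Knots at $0$ or $1$, and repetitions beyond $d+1$, have no effect. Call $t_1,t_2,\dots$ a *greedy sequence* if each $t_l$ minimizes $\rho(t_1,\dots,t_{l-1},\cdot)$.

**Theorem 3.3.** *Let $d\ge1$ and $B^0\ge2$. Every greedy sequence omits at least two of the true knots.*

Finally, the method is repaired by removing the nearby knots before searching again.

**Proposition 3.4.** *Let $d\ge1$ and $B^0\ge1$. With probability tending to one, $|\tilde S|=B^0$ and*
$$\max_j\operatorname{dist}(\tau_j,\tilde S)\le n^{-1/2}(\log n)^{A+2d+2}.$$

Appendix A contains auxiliary results. Theorem 3.2 and Proposition 3.4 are proved in Appendix B, Theorem 3.3 in Appendix C, and Theorem 3.1 in Appendix D.

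## 4. Concluding remarks

In the setting studied here, stepwise selection of a linear or quadratic spline estimates the curve well, but its knots should not be read as a list of structural changes. In particular, second derivative segmentation as implemented overcounts whenever there are two or more breaks. This does not contradict the conjecture about the global MDL minimizer, and it does not imply that the resulting bandwidths are poor.

The restriction $d\le2$ enters only in inequality (22), and Theorem 3.1(b) remains open for higher degrees. Criteria with a bounded charge per knot, such as the generalized cross-validation used by Friedman (1991), lie outside (3). The exact rate at which the stepwise knots converge is also open.

## Appendix A: Auxiliary results

Constants $c,C>0$ may depend on $d$, $f$, $\sigma$ and the fixed constants of Section 2.3, and $n$ is large. We may take $\sigma=1$ and $\eta\le1$.

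Round each $\tau_j$ to $\mathbb T$ and replace the truncated powers in (1) by the $\phi_{\tau_j}$. This changes each mean by $O(1/n)$, and hence the law of $y$ by $O(n^{-1/2})$ in total variation. We therefore assume that the mean vector is $f=p+\sum\beta_j\phi_{\tau_j}$ with $\tau_j\in\mathbb T$.

Fix a smooth $\omega:\mathbb R\to[0,1]$ that equals one on $[-1,1]$ and vanishes outside $(-2,2)$. We abbreviate $S\cup\{t\}$ to $S+t$. Put
$$P_S(t)=\|Q_S\phi_t\|,\qquad\psi_t=Q_S\phi_t/P_S(t),$$
with $\psi_t=0$ for $t\in S$. The *gain* from adding $t$ is $R(S)-R(S+t)=\langle y,\psi_t\rangle^2$.

### A.1. A banded Toeplitz form

Set $\phi_t=0$ for $t\in n^{-1}\mathbb Z\setminus\mathbb T$, and let $\bar S=S\cup(n^{-1}\mathbb Z\setminus\mathbb T)$. The *potential* of a vector $v$ orthogonal to the polynomials is $u(t)=\langle v,\phi_t\rangle$. Write $\partial u(x)=n\{u(x+1/n)-u(x)\}$.

The $(d+1)$-th difference of $\phi_{i/n}$ is $n^{-d}$ times the $i$-th unit vector. Summation by parts shows that $v$ is a shift of $\pm\partial^{d+1}u$. Thus $v\mapsto u$ is an isometry from the range of $Q_S$ onto
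$$H_S=\{u:u=0\text{ on }\bar S\},\qquad|u|_H^2=n^{-1}\sum_x\{\partial^{d+1}u(x)\}^2 .$$
Let $E_u(J)$ be the part of this sum that involves only values of $u$ in the interval $J$.

Recall that a divided difference of order $i$ at grid points is a convex combination of values of $\partial^iu/i!$ formed within the convex hull of those points. A divided difference of order $d+1$ is the difference of two of order $d$, divided by the span of its nodes. So if $t_0,\dots,t_{d+1}$ span an interval $J$ of length $h$, the Cauchy–Schwarz inequality gives
$$|[t_0,\dots,t_{d+1}]u|\le Ch^{-1/2}E_u(J)^{1/2}.\tag{4}$$

Let $b_1(t)\le b_2(t)\le\cdots$ be the distances from $t\in\mathbb T$ to the points of $\bar S$, and put $L(t)=b_{d+1}(t)$. The function $L$ is 1-Lipschitz, and $1/n\le L\le1$.

**Lemma A.1.** *Uniformly in $S$ and $t$, $P_S(t)\asymp b_1(t)\cdots b_d(t)L(t)^{1/2}$.*

*Proof.* Assume $t\notin S$, and let $t_1,\dots,t_{d+1}$ be the nearest points of $\bar S$. By the isometry, $P_S(t)=\max\{u(t):u\in H_S,\ |u|_H\le1\}$. For $u\in H_S$ we have $u(t)=\prod_i(t-t_i)\,[t,t_1,\dots,t_{d+1}]u$. By (4),
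$$|u(t)|\le Cb_1\cdots b_dL^{1/2}E_u([t-L,t+L])^{1/2}.\tag{5}$$
For the lower bound take $u(x)=\omega(2(x-t)/L)\prod_{i\le d}(x-t_i)$. It belongs to $H_S$, and $|u^{(d+1)}|\le C/L$ gives $|u|_H^2\le C/L$. □

**Lemma A.2.** *There is $\alpha\in(0,1/4]$ such that, for all $S$, all distinct $s,t\in\mathbb T$ and all $r\ge1/n$, the potential $u$ of $\psi_s$ satisfies*
$$E_u([t-r,t+r])\le C(r/|s-t|)^{2\alpha}.$$
*Consequently, $|\langle\psi_s,\psi_t\rangle|\le C\{L(t)/|s-t|\}^\alpha$.*

*Proof.* We use the hole-filling argument of Widman (1971). We may assume $s\notin S$ and $r\ge d/n$. For a large constant $M$, let $r_i=(3M)^ir$, $J_i=[t-r_i,t+r_i]$ and $E_i=E_u(J_i)$. Call $i$ regular if $J_i$ contains at least $d+1$ points of $\bar S$, or if $J_{i+1}\setminus J_i$ contains none. At most $d+1$ indices are not regular.

Let $i$ be regular with $r_{i+1}\le|s-t|$. Let $q$ be the polynomial of degree at most $d$ that interpolates $u$ at $d+1$ grid points of $J_i$, chosen from $\bar S$ as far as possible. Then $q$ vanishes on $\bar S\cap J_{i+1}$. Since $v=u-q$ has $d+1$ zeros in $J_i$, on $J_{i+1}$ we have
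$$|\partial^lv|\le C(Mr_i)^{d-l}\big[(r_iE_i)^{1/2}+\{Mr_i(E_{i+1}-E_i)\}^{1/2}\big],\qquad0\le l\le d.$$
The function $\tilde u=u-\omega((\cdot-t)/(Mr_i))\,v$ lies in $H_S$ and equals $q$ on $J_i$. It equals $u$ at distance at least $2Mr_i$ from $t$, in particular at $s$. But $u$ has the smallest norm among elements of $H_S$ with its value at $s$. The discrete Leibniz rule now gives
$$E_i\le E_{i+1}\le E_{\tilde u}(J_{i+1})\le C(E_{i+1}-E_i)+CE_i/M,$$
with $C$ independent of $M$. For large $M$ this yields $E_i\le(1-c)E_{i+1}$. Iterating and using $|u|_H=1$ proves the first claim. The second follows from (5), Lemma A.1 and $u(t)=P_S(t)\langle\psi_s,\psi_t\rangle$. □

### A.2. The noise

For an interval $I$ of indices, let $W(I)$ be the Euclidean norm of the projection of $\varepsilon$ onto the polynomials of degree at most $d$ restricted to $I$. Bounds of the following kind go back to Yao (1988).

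**Lemma A.3.** *(i) With probability tending to one,*
$$n\|\Pi_S\varepsilon\|^2\le(1+\eta/2)(|S|+2)\log n\quad\text{for all }S.$$
*(ii) The maximum of $W(I)^2$ over intervals with an endpoint in a given set of at most $n^{\zeta+o(1)}$ indices is at most $\{2\zeta+o_P(1)\}\log n$.*

*Proof.* Fix a small $h>0$. If $2^l\le|I|<2^{l+1}$, round the endpoints of $I$ inward to multiples of $\max(1,\lfloor h2^l\rfloor)$, obtaining $I'$. Polynomials of degree at most $d$ satisfy $\max_Iq^2\le C|I|^{-1}\sum_Iq^2$. Hence the projections for $I$ and $I'$ differ by an operator of norm at most $C\sqrt h$ and of bounded rank. A union bound gives
$$\max_I|W(I)-W(I')|\le C(h\log n)^{1/2}$$
with probability tending to one.

Intervals with one given endpoint produce $O(\log n)$ rounded intervals. The chi-squared tail bound proves (ii), since $h$ is arbitrary. Pairs of adjacent intervals produce $O(n\log^2n)$ pairs of disjoint rounded intervals. So $W(I_1)^2+W(I_2)^2\le\{2+o_P(1)\}\log n$ uniformly over adjacent pairs. Each element of $\mathcal V_S$ is a polynomial on each of $|S|+1$ consecutive intervals. Grouping these in pairs proves (i). □

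Let $\Omega_n$ be the event that (i) holds and $|\|\varepsilon\|^2-1|\le n^{-1/4}$. Its probability tends to one. Since $Q_Sf\in\mathcal V_{S\cup\{\tau_1,\dots,\tau_{B^0}\}}$, on $\Omega_n$ we have
$$R(S)=\|\varepsilon\|^2+\|Q_Sf\|^2+O(\nu_S\|Q_Sf\|+\nu_S^2),\qquad\nu_S^2=(|S|+1)\frac{\log n}{n}.\tag{6}$$
In particular, $1-o(1)\le R(S)\le C$ when $|S|\le\log n$. Adding a knot changes $\sum\log m_j$ by an amount in $[-\log2,\log n]$. For such sets $S$, on $\Omega_n$, (2) and (3) therefore imply three rules.

* **(R1)** The gain of the chosen knot is within $C\log n/n$ of the largest admissible gain.
* **(R2)** An accepted addition has gain at least $(1+3\eta/4)\log n/n$.
* **(R3)** A rejected addition has gain at most $C\lambda_n/n$. An accepted deletion raises $R$ by at most $C\lambda_n/n$.

## Appendix B: Proofs of Theorem 3.2 and Proposition 3.4

Put $a_j=a_j(S)=|\beta_j|P_S(\tau_j)$, $a_*=\max_ja_j$ and $L_j=L(\tau_j)$. These quantities do not increase along the forward path, and $a_j\le CL_j$. Adding the other true knots to $S$ changes each $b_l(\tau_j)$, $l\le d+1$, by a bounded factor. By Lemma A.1,
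$$\|Q_Sf\|\ge|\beta_j|P_{S\cup\{\tau_i:i\ne j\}}(\tau_j)\ge ca_j.$$
Together with the triangle inequality, this gives
$$\|Q_Sf\|\asymp a_*(S).\tag{7}$$

**Lemma B.1.** *Let $K=\lceil C_0\log\log n\rceil$, where $C_0$ is a large constant. On $\Omega_n$, $a_*(S_K)^2\le CK\log n/n$. Moreover, for $n^{-1/5}\le\theta\le e^{-e}$, at most $C\log\log(1/\theta)$ steps start from a set with $a_*\ge\theta$.*

*Proof.* Let $\nu^2=2K\log n/n$. Consider one of the first $K$ steps, from $S$ to $S+s$. By Lemma A.3 and (R1),
$$|\langle f,\psi_s\rangle|\ge|\langle f,\psi_t\rangle|-3\nu\quad\text{for every admissible }t.\tag{8}$$
Call the step *active* if $a_*\ge M\nu$, where $M$ is a large constant. By (7),
$$ca_*^2\le\|Q_Sf\|^2\le\sum_ja_j|\langle f,\psi_{\tau_j}\rangle|.$$
A true knot that cannot be admissibly added has $a_j\le C/n$. So in an active step some admissible $\tau_j$ has $|\langle f,\psi_{\tau_j}\rangle|\ge ca_*$, and (8) gives $|\langle f,\psi_s\rangle|\ge ca_*$. Expanding $f$, we find an index $j$ with
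$$a_j\ge ca_*,\qquad\varrho:=|\langle\psi_s,\psi_{\tau_j}\rangle|\ge c.$$
Charge the step to this $j$, and note that $\tau_j$ is admissible.

Lemma A.2 gives $|s-\tau_j|\le CL_j$, and so $L(s)\le CL_j$. By the same lemma, both $\psi_s$ and $\psi_{\tau_j}$ have inner product $O(L_j^\alpha)$ with each $\psi_{\tau_i}$, $i\ne j$. Now (8) with $t=\tau_j$ gives $a_j\varrho\ge a_j-CL_j^\alpha a_*-3\nu$. The new value of $a_j$ is $a_j'=a_j(1-\varrho^2)^{1/2}$. Hence
$$(a_j'/a_j)^2\le\min\{1-c,\ C(L_j^\alpha+\nu/a_j)\}.\tag{9}$$
Fix a small constant $L_0$. We count the steps charged to $j$ in three classes.

*Steps with $L_j>L_0$.* At most $d$ selected knots then lie within $L_0$ of $\tau_j$. While this collection is unchanged, Lemma A.1 lets $a_j$ fall by only a bounded factor. By the first bound in (9), there are $O(1)$ such steps.

*Steps with $L_j\le L_0$ and $\nu/a_j\le L_j^\alpha$.* Inserting $s$ multiplies $b_1\cdots b_{d+1}$ at $\tau_j$ by $\min(1,|s-\tau_j|/L_j)$. By Lemma A.1, $a_j'/a_j$ is at least $c$ times this number. Thus (9) gives $|s-\tau_j|\le L_j^{1+\alpha/4}$ if $L_0$ is small. Every $d+1$ such steps therefore multiply $\log(1/L_j)$ by at least $1+\alpha/4$. Since $L_j\ge\max(1/n,ca_*)$ at a charged step, there are $O(\log\log n)$ such steps in all, and $O(\log\log(1/\theta))$ with $a_*\ge\theta$.

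*Steps with $\nu/a_j>L_j^\alpha$.* Here (9) gives $a_j'/\nu\le(a_j/\nu)^{3/4}$ for large $M$, so there are $O(\log\log n)$ such steps. They require $a_*\le C\sqrt\nu$, so none occurs while $a_*\ge n^{-1/5}$.

The constants in these counts do not depend on $C_0$. For large $C_0$, one of the first $K$ steps is therefore inactive. Both assertions follow. □

*Proof of Theorem 3.2.* Work on $\Omega_n$. If $K<k\le\min(\hat k,\log n)$, then (R2) and Lemmas A.3 and B.1 give
$$(k-K)\Big(1+\frac{3\eta}4\Big)\frac{\log n}n\le\|(\Pi_{S_k}-\Pi_{S_K})y\|^2\le\Big[C\sqrt K+\sqrt{(1+\eta/2)(k+2)}\Big]^2\frac{\log n}n .$$
This fails when $k$ is a large constant multiple of $K$. Hence $\hat k\le CK$.

If the rejected step is one of the first $K$ and is active, its gain is at least $ca_*^2$, and (R3) bounds $a_*(S_{\hat k})^2$ by $C\lambda_n/n$. Otherwise $a_*(S_{\hat k})^2\le CK\log n/n$. There are at most $CK$ deletions. By (R3), (6) and (7),
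$$a_*(\hat S)^2\asymp\|Q_{\hat S}f\|^2\le CK\lambda_n/n.\tag{10}$$
Finally, $\|\hat f-f\|^2=\|Q_{\hat S}f\|^2+\|\Pi_{\hat S}\varepsilon\|^2$, and $b_1(\tau_j)^{2d+1}\le Ca_j^2$ by Lemma A.1. □

*Proof of Proposition 3.4.* By Theorem 3.2, each group has diameter $o(1)$ and each true knot is within $o(r_n)$ of a group. Different true knots thus have different groups, and each true knot is at least $r_n/2$ from every other group.

Put $e_n=n^{-1/2}(\log n)^{A+d+1}$. If $\mathcal K$ is not the group of $\tau_i$, Lemma A.1 and (10) give $a_i(S^-)\le Ce_n$. If $\mathcal K$ belongs to no true knot, (6) and (7) then show that every gain is $O(e_n^2)$, and nothing is kept.

If $\mathcal K$ is the group of $\tau_j$, then $a_j(S^-)\ge cr_n^{d+1}$ while $a_*(S^-+\tau_j)\le Ce_n$. By (6) and (7), the minimizer $t$ is kept and satisfies $a_j(S^-+t)\le Ce_n$. Lemma A.1 gives $|t-\tau_j|\le Ce_nr_n^{-d}$. □

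## Appendix C: Theorem 3.3 and its sample version

### C.1. Establishing Theorem 3.3

Suppose the theorem fails. Let $k$ be the first index at which $t_1,\dots,t_k$ contains $B^0-1$ true knots. Then $s=t_k$ is a true knot that has not occurred before, and exactly one true knot $\tau$ is missing. The residual is nonzero throughout these steps, and the truncated powers span a dense subspace of $L^2[0,1]$. So every step lowers $\rho$ strictly. In particular, all $t_l$ lie in $(0,1)$.

*No knot reaches multiplicity $d+1$.* Suppose $t$ is the first to do so. The new fit has a jump $\gamma\ne0$ at $t$, so its residual $r$ satisfies $r(t+)-r(t-)=-\gamma$. Placing the new knot at $t+h$ or at $t-h$ instead allows the step $1\{x>t\}$ to be replaced, respectively, by
$$1\{x>t\}-\Big(1-\frac{x-t}h\Big)^d1_{(t,t+h)}(x),\qquad1\{x>t\}+\Big(1-\frac{t-x}h\Big)^d1_{(t-h,t)}(x).$$
The two resulting changes in squared error add up to
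$$2h\gamma^2\Big(\frac1{2d+1}-\frac1{d+1}\Big)+o(h),$$
which is negative for small $h$. This contradicts the optimality of $t$.

*The last step is impossible.* Let $r\neq0$ be the residual after step $k$. It is a spline with knots $t_1,\dots,t_k,\tau$. The coefficient of $(x-s)_+^d$ in the fit is nonzero, so optimality of the position $s$ makes $r$ orthogonal to $(x-s)_+^{d-1}$. Thus $r$ is orthogonal to all splines with knots $t_1,\dots,t_k,s$.

These two spline spaces have the same dimension $N=k+d+2$. Let $(F_i)$ and $(G_i)$ be their B-spline bases. Then
$$\det\Big(\int_0^1F_iG_j\Big)=\int_{0<v_1<\dots<v_N<1}\det\{F_i(v_l)\}\det\{G_j(v_l)\}\,dv.\tag{11}$$
B-spline collocation determinants at increasing points are nonnegative. They are positive if each $v_i$ is interior to the support of the $i$-th B-spline (de Boor, 1976).

Let $c_1\le c_2\le\cdots$ list $t_1,\dots,t_k$ together with $d+1$ zeros and $d+1$ ones. For $1<i<N$, the supports of both $F_i$ and $G_i$ contain $(c_i,c_{i+d})$. This interval is nonempty, since interior multiplicities are at most $d$. For small $h$, both determinants are therefore positive near the point with $v_i=c_i+ih$ for $i<N$ and $v_N=1-h$. So (11) is positive, which forces $r=0$. This is a contradiction. □

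### C.2. A quantitative version

We need the conclusion of Theorem 3.3 for noisy data and a slowly growing number of steps.

**Lemma C.1.** *Let $q=2d+4$ and $k\ge1$. If $\boldsymbol t,\boldsymbol t'\in[0,1]^k$ differ by at most $h<1$ in each coordinate, then*
$$|\rho(\boldsymbol t)-\rho(\boldsymbol t')|\le Ck^2h^{q^{-k-2}}.$$
*If $S\subset\mathbb T$ has $k$ points, then $|\|Q_Sf\|-\rho(S)|\le Ck^2n^{-q^{-k-2}}$.*

*Proof.* Integration by parts shows that $\rho(\boldsymbol t)$ is the maximum of $\sum\beta_ju(\tau_j)$ over functions $u$ in the Sobolev space $H^{d+1}(\mathbb R)$ with $\|u^{(d+1)}\|_{L^2}\le1$ that vanish outside $(0,1)$ and at the knots. Zeros are counted with multiplicity, up to $d+1$. Let $u$ attain this maximum.

The points $0,1,t_1,\dots,t_k$ have at most $k+1$ gaps. So one of the intervals $(h^{q^{-i}},h^{q^{-i-1}}]$, $0\le i\le k+1$, contains no gap length. Call it $(w,W]$. Then $w=W^q\ge h$ and $W\le h^{q^{-k-2}}$. We may assume $W\le c/k$, since otherwise the bound is trivial.

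The points form clusters of diameter at most $(k+1)w$, separated by more than $W$. Enlarge each cluster by $(d+3)w$ on both sides to an interval $J$. Let $e_J$ be its number of knots, capped at $d+1$, with $e_J=d+1$ for the two end clusters. The derivatives $u,\dots,u^{(d)}$ are Hölder continuous of order $1/2$ with bounded constants. Rolle's theorem gives
$$|u^{(i)}|\le Ck\sqrt w\quad\text{on }J,\qquad i<e_J.\tag{12}$$

Set $u^{(d+1)}$ to zero on all the intervals $J$, and integrate from the left to obtain $v$. This changes the derivatives of order at most $d$ by $O(k\sqrt w)$ on $[-1,2]$, and $v$ is a polynomial on each $J$. If $e_J=d+1$, let $p_J$ be this polynomial. Otherwise let $p_J$ be its Hermite interpolant at the $e_J$ knots of $\boldsymbol t'$ in $J$. By (12) and Newton's formula, $p_J$ has coefficients $O(k\sqrt w)$.

Subtract from $v$ each $p_J$ times a smooth cutoff that equals one on $J$ and falls to zero over a distance $W/3$. Set the result to zero outside $(0,1)$. The function $u_1$ so obtained has the zeros required by $\boldsymbol t'$, and
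$$\|u_1^{(d+1)}\|_{L^2}\le1+Ck^2\sqrt w\,W^{-d-1}=1+Ck^2W,\qquad\sup|u_1-u|\le Ck\sqrt w .$$
Hence $\rho(\boldsymbol t')\ge\rho(\boldsymbol t)-Ck^2W$. Symmetry gives the first assertion.

For the second, take $h=1/n$ and $\boldsymbol t=\boldsymbol t'=S$. The restriction of $u_1$ to the grid lies in $H_S$. By Jensen's inequality, its norm is at most $\|u_1^{(d+1)}\|_{L^2}$. This gives one direction.

Conversely, for a unit vector $u\in H_S$, put $\tilde u(x)=\sum_iu(i/n)M(nx-i+1)$, where $M$ is the cardinal B-spline of degree $d+1$ on $[0,d+2]$. Then $\tilde u$ vanishes outside $(0,1)$ and $\|\tilde u^{(d+1)}\|_{L^2}=1$. Each $\tilde u^{(i)}(x)$, $i\le d$, is a convex combination of values of $\partial^iu$ within $O(1/n)$ of $x$. Since the divided differences of $u$ on $\bar S$ vanish, $\tilde u$ satisfies (12). Also $\tilde u-u=O(1/n)$ on the grid. Applying the same construction to $\tilde u$ gives the other direction. □

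**Lemma C.2.** *Let $B^0\ge2$ and $k_n=\lfloor(\log\log n)^{1/2}\rfloor$. On $\Omega_n$, at least two true knots are farther than $n^{-1/4}$ from $S_{k_n}$.*

*Proof.* For $\boldsymbol t\in[0,1]^k$, put
$$\mathcal D_1(\boldsymbol t)=\max_{l\le k}\ \max_{s\in[0,1]}\{\rho(t_1,\dots,t_l)^2-\rho(t_1,\dots,t_{l-1},s)^2\}.$$
Let $\mathcal D_2(\boldsymbol t)$ be the second largest of the distances from the true knots to $\{t_1,\dots,t_k\}$.

Choose a fixed integer $N$ such that the true parameters lie in the interior of the compact set defined by $1/N\le|\beta_j|\le N$ and by all gaps between $0,\tau_1,\dots,\tau_{B^0},1$ being at least $1/N$. Let $\mathfrak d_k$ be the minimum of $\max(\mathcal D_1,\mathcal D_2)$ over these parameters and over $\boldsymbol t$. The function $\rho$ is Lipschitz in $f$ and, by Lemma C.1, continuous in the knots. So the minimum is attained, and Theorem 3.3 gives $\mathfrak d_k>0$.

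To bound it from below, we use effective quantifier elimination (Basu, Pollack and Roy, 2006, Theorem 14.16) in the following form. Consider a formula over the reals with one free variable, an existential block of $v$ variables and one universal variable. Suppose its polynomials have degree at most $g\ge2$ and integer coefficients of bit size at most $b$. Then it is equivalent to a quantifier-free formula whose integer polynomials have bit size at most $bg^{O(v)}$.

By continuity, $\mathfrak d_k$ is the infimum of those $x$ with the following property. There exist parameters and distinct $t_1,\dots,t_k\in(0,1)$ such that $\mathcal D_2\le x$ and, for all $s\in(0,1)$ different from the $t_l$, the $k$ differences in $\mathcal D_1$ are at most $x$.

For distinct interior knots, $\rho^2$ is a ratio of Gram determinants with positive denominator. Once the order of all the points is fixed, their entries are rational polynomials of bounded degree and height. Take a disjunction over the orders and clear denominators. The resulting formula has $v,g=O(k)$ and $b=O(k\log k)$. Hence $\mathfrak d_k$ is a positive root of a nonzero integer polynomial of bit size $k^{O(k)}$. Cauchy's bound for roots gives
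$$\mathfrak d_k\ge\exp(-k^{Ck})\quad(k\ge2),\qquad\text{so that}\qquad\mathfrak d_{k_n}\ge\exp\{-(\log n)^{o(1)}\}.$$

Now let $\boldsymbol t$ list the first $k_n$ selected knots. At each step, every $s\in[0,1]$ is within $Ck_n/n$ of an admissible knot. So (R1), (6) and Lemma C.1 give
$$\mathcal D_1(\boldsymbol t)\le\exp\{-(\log n)^{1-o(1)}\}<\mathfrak d_{k_n}.$$
It follows that $\mathcal D_2(\boldsymbol t)\ge\mathfrak d_{k_n}>n^{-1/4}$. □

## Appendix D: Proof of Theorem 3.1

Write
$$\ell=\lceil\log n\rceil,\qquad\bar\nu=\ell/\sqrt n,\qquad\theta_n=\exp\{-(\log\log n)^3\}.$$
Let $K_1=O(\log\log n)$ be an integer bound for $\hat k$ on $\Omega_n$. On that event, $\|\Pi_S\varepsilon\|\le\bar\nu$ for all $S$ with $|S|\le K_1+d+3$.

### D.1. The last true knot is missed

**Lemma D.1.** *Let $d\in\{1,2\}$. Fix a true knot $\tau$, an index $k\le K_1$, a multiple $\delta$ of $1/n$ with $\bar\nu\le\delta\le n^{-1/2+o(1)}$, and $w$ with $\ell^{10}\delta/4\le w\le\theta_n$. Let $\mathcal A$ be the event that*

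* *$b=\operatorname{dist}(\tau,S_k)\in[2w,4w)$;*
* *every other true knot is within $\delta$ of $S_k$;*
* *step $k+1$ is accepted and adds a knot $s$ with $|s-\tau|\le\delta$.*

*Then $P(\mathcal A\cap\Omega_n)\le C\{\ell^{-3}+\delta(n\theta_n)^{1/2}\}$.*

*Proof.* We first show that $\mathcal A\cap\Omega_n$ confines a linear statistic to a short interval. We then show that this statistic contains noise which the earlier steps have not used.

*Step 1: local expansion.* Work on $\mathcal A\cap\Omega_n$ with $S=S_k$. Let $t_1,\dots,t_d$ be the points of $\bar S$ nearest to $\tau$. Write $b=b_1\le\dots\le b_d\le L$ for the distances at $\tau$. Put
$$\tau^\pm=\tau\pm2\delta,\qquad\vartheta=(\delta/b_d)^{1/2},\qquad\gamma=\delta(b_dL)^{-1/2}.$$
Then $\gamma\le\vartheta^2\le C\ell^{-10}$. Also put $\mu(h)=\bar\nu+\delta h^\alpha$. Since $\alpha\le1/4$ and $\delta^{1+\alpha}\le\bar\nu$,
$$\mu(h)(\delta/h)^{1/4}\le2\bar\nu\qquad(h\ge\delta).\tag{13}$$

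Let $r=Q_{S+\tau}y$. Its signal part is the sum of the vectors $\beta_iQ_{S+\tau}\phi_{\tau_i}$ over the other true knots, and each of these has norm $O(\delta)$. Let $v$ be a divided difference of order $d+1$ of $t\mapsto\phi_t$, whose nodes include $\tau$ and span a length $h$. Use (4) and Lemma A.2 for the signal part, and the definition of $\Omega_n$ for the noise. This gives
$$\|Q_Sv\|\le Ch^{-1/2},\qquad|\langle r,v\rangle|\le C\mu(h)h^{-1/2}.\tag{14}$$

For grid points $t\in[\tau^-,\tau^+]$, define $\zeta_t=[t_1,\dots,t_d,t]\phi$. Then $Q_S\zeta_t$ is a nonzero multiple of $\psi_t$. Lemma A.1 gives $N:=\|Q_S\zeta_\tau\|\asymp\sqrt L$. Let $v_0=[t_1,\dots,t_d,\tau,\tau^+]\phi$. Newton's formula reads
$$\zeta_t=\zeta_\tau+(t-\tau)v_0+\frac{(t-\tau)(t-\tau^+)}{t-t_d}\big\{[t_1,\dots,t_{d-1},\tau,\tau^+,t]\phi-v_0\big\},$$
where the last term is zero for $t\in\{\tau,\tau^+\}$. Apply $Q_S/N$, and write the three resulting terms as
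$$\psi+(t-\tau)\chi+\xi_t,\qquad\psi=\pm\psi_\tau .$$
Put $X=\langle y,\psi\rangle$ and $Y=\langle r,\chi\rangle$. The nodes of $v_0$ span a length of order $b_d$. Both divided differences in braces span at least $2\delta$. By (13) and (14),
$$\delta\|\chi\|\le C\gamma,\quad\|\xi_t\|\le C\gamma\vartheta,\quad\delta|Y|\le C\mu(b_d)\gamma,\quad|\langle r,\xi_t\rangle|\le C\bar\nu\gamma\vartheta.\tag{15}$$

Let $h_t=(t-\tau)\chi+\xi_t$. Since $Q_Sy=X\psi+r$ and $r\perp\psi$, the gain at $t$ is
$$G(t)=\frac{(X+Z_t)^2}{1+O(\gamma^2)},\qquad Z_t=\frac{\langle r,h_t\rangle}{1+\langle\psi,h_t\rangle}.$$
By (13), $\mu(b_d)\le2\bar\nu\vartheta^{-1/2}$. So (15) yields
$$Z_t=(t-\tau)Y+O(\bar\nu\gamma\vartheta),\qquad Z_t^2\le C\bar\nu^2\gamma\vartheta=o(1/n).\tag{16}$$
Rule (R2) gives $G(s)\ge\log n/n$. Hence $|X|\ge n^{-1/2}=\bar\nu/\ell$. In the other direction, Lemma A.2 gives $|X|\le C\{P_S(\tau)+\mu(L)\}$. With Lemma A.1 and (13), this implies
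$$|X|\gamma\le Cb_d^{-1/2}(\delta b+\bar\nu\sqrt\delta).\tag{17}$$
Combining these bounds, uniformly for grid points $t\in[\tau^-,\tau^+]$,
$$G(t)=X^2+2XY(t-\tau)+O(\mathcal R),\qquad\mathcal R=|X|\gamma b_d^{-1/2}(\delta b+\ell\bar\nu\sqrt\delta).\tag{18}$$

*Step 2: optimality of $s$.* All these points $t$ are admissible and lie in the same segment of $S$. Let $q(t)$ be the value of $\sum\log m_j$ for $S+t$. It is concave in $t$, and $|q(\tau^+)-q(\tau^-)|\le C\delta/b\le1$.

From $\mathcal C(S+s)\le\mathcal C(S+t)$ and $e^x\ge1+x$, we get
$$G(t)-\hat vq(t)\le G(s)-\hat vq(s),\qquad\hat v=\kappa R(S+s)/m.$$
By (18), the convex function $F(t)=2XY(t-\tau)-\hat vq(t)$ satisfies $F(\tau^\pm)\le F(s)+C\mathcal R$. The point $s$ lies in the middle half of $[\tau^-,\tau^+]$. Convexity therefore gives $|F(\tau^+)-F(\tau^-)|\le C\mathcal R$, that is,
$$\big|8\delta XY-\hat v\{q(\tau^+)-q(\tau^-)\}\big|\le C\mathcal R.\tag{19}$$
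We may replace $\hat v$ here by $\kappa R(S+\tau)/m$. Indeed, by (15) and (18), the difference is at most $C(|X|\delta\gamma+\mathcal R)/n\le C\mathcal R$. Hence
$$|Y-Y_0|\le C\,\frac{\delta b+\ell\bar\nu\sqrt\delta}{b_d\sqrt L},\qquad Y_0=\frac{\kappa R(S+\tau)\{q(\tau^+)-q(\tau^-)\}}{8m\delta X}.\tag{20}$$

*Step 3: unused noise.* Let $J=(\tau-w,\tau+w)$. Let $\mathcal W$ be the deterministic space of vectors whose potentials are supported in $J\setminus\{\tau\}$. It is orthogonal to $f$, to $\phi_\tau$ and to every $\phi_t$ with $t\notin J$. Write $\Pi_{\mathcal W}$ for the projection onto it, and put
$$\mathcal F=\sigma\big(y-\Pi_{\mathcal W}y,\ \|\Pi_{\mathcal W}y\|\big).$$
The value $R(S')$ is $\mathcal F$-measurable for every fixed $S'$ with $S'\cap J\subset\{\tau\}$.

Run the forward path with all candidates in $J$ forbidden. Its $k$-th set is $\mathcal F$-measurable, and on $\mathcal A$ it equals $S_k$. From now on define all quantities in (20) using this set. Restrict attention to the $\mathcal F$-measurable event on which $b\in[2w,4w)$ and $X\ne0$. Then $\chi$, $X$ and $Y_0$ are $\mathcal F$-measurable. Since $\mathcal W$ lies in the range of $Q_{S+\tau}$,
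$$Y=\langle\Pi_{\mathcal W}\varepsilon,\chi\rangle+\text{an }\mathcal F\text{-measurable term}.\tag{21}$$

To bound $\|\Pi_{\mathcal W}\chi\|$ from below, use the potential $u(x)=(x-\tau)\omega(2(x-\tau)/w)$. It corresponds to a vector in $\mathcal W$ and satisfies
$$|u|_H\le Cw^{1/2-d},\qquad[t_1,\dots,t_d,\tau,\tau^+]u=\prod_{i\le d}(\tau^+-t_i)^{-1}.$$
Therefore
$$\|\Pi_{\mathcal W}\chi\|\ge\frac{cb^{d-1/2}}{b_1\cdots b_d\sqrt L}=\frac{c\sqrt b}{b_d\sqrt L}.\tag{22}$$
The equality uses $d\in\{1,2\}$.

Let $N_0=\dim\mathcal W\ge3$. Given $\mathcal F$, the vector $\Pi_{\mathcal W}\varepsilon$ is uniform on a sphere. A coordinate of a uniform unit vector in dimension $N_0$ has density at most $C\sqrt{N_0}$. Also $E\|\Pi_{\mathcal W}\varepsilon\|^{-1}\le C(n/N_0)^{1/2}$. By (21) and (22), the probability of (20) on the restricted event is at most
$$C\sqrt n\,\big\{\delta\sqrt w+\ell\bar\nu(\delta/w)^{1/2}\big\}\le C\{\delta(n\theta_n)^{1/2}+\ell^{-3}\}.\qquad\square$$

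### D.2. Establishing Theorem 3.1

*Part (b).* Put $\Delta_k=\max_j\operatorname{dist}(\tau_j,S_k)$, with $\Delta_0=\infty$. This sequence is nonincreasing. Apply Lemma B.1 with $\theta=\exp\{-(\log\log n)^4\}$. It shows that $a_*<\theta$ after $O(\log\log\log n)=o(k_n)$ steps. By Lemmas A.1 and C.2,
$$n^{-1/4}<\Delta_{k_n}\le\theta_n\quad\text{on }\Omega_n.\tag{23}$$

Fix $a'\ge1$, and define
$$\delta_0=n^{-1}\lceil\sqrt n\,\ell^{a'}\rceil,\qquad\delta_i=\ell^{10i}\delta_0,\quad1\le i\le K_1+2.$$
All these numbers are at most $n^{-1/2}\exp\{C(\log\log n)^2\}$.

Suppose that $\Omega_n$ occurs and $\Delta_{\hat k}\le\delta_0$. One of the $K_1+2$ intervals $(\delta_i,\delta_{i+1}]$ contains none of $\Delta_0,\dots,\Delta_{\hat k}$. So for some $k<\hat k$,
$$\Delta_k>\ell^{10}\delta_i,\qquad\Delta_{k+1}\le\delta_i .$$
By (23), $k\ge k_n$ and hence $\Delta_k\le\theta_n$. A single new knot can be within $\delta_i$ of only one true knot. Thus an event $\mathcal A$ of Lemma D.1 occurs, with $\delta=\delta_i$ and $w$ an integer power of two.

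There are $O(K_1^2\ell)=O(\ell^2)$ choices of $(\tau,k,i,w)$. Therefore
$$P(\Delta_{\hat k}\le\delta_0)\le P(\Omega_n^c)+C\ell^2\Big[\ell^{-3}+\exp\Big\{C(\log\log n)^2-\tfrac12(\log\log n)^3\Big\}\Big]\to0.$$

Now take $a'=A+(d+1)(a+1)$. With probability tending to one, some $\tau_j$ is farther than $n^{-1/2}\ell^{a'}$ from $S_{\hat k}$, and hence from $\hat S$. For the distances from this knot defined by $\hat S$, Lemma A.1 and (10) give
$$b_1b_2^{d-1/2}\le Cn^{-1/2}\ell^A.$$
It follows that $b_2\le C\ell^{-a-1}$, so two points of $\hat S$ lie within $(\log n)^{-a}$ of $\tau_j$. By Theorem 3.2, every other true knot also has a point of $\hat S$ within $o(1)$. Thus $\hat B>B^0$.

*Part (a).* If $B^0=0$, Lemma A.3(ii) with $\zeta=0$ shows that the largest first gain is $o_P(\log n/n)$. By (R2), the first step is rejected with probability tending to one.

Let $B^0=1$, with true knot $\tau$. On $\Omega_n$ the first gain is at least $c$, so the first step is accepted. By (R1), (6) and Lemma A.1, its knot $s$ satisfies $|s-\tau|\le C(\log n/n)^{1/2}$. The sums $\sum\log m_j$ for $\{s\}$ and $\{\tau\}$ then differ by $o(1)$. Optimality of $s$ gives
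$$R(\{s\})\le R(\{\tau\})+o(1/n)\le\|\varepsilon\|^2+o(1/n).$$
The gain of any second knot $t$ is therefore at most $\|\Pi_{\{s,t,\tau\}}\varepsilon\|^2+o(1/n)$.

Of the intervals cut out by $s$, $t$ and $\tau$, all but at most one have an endpoint at $0$, $\tau$ or $1$. The remaining interval has the endpoint $s$, which lies in a given set of $n^{1/2+o(1)}$ grid points. Lemma A.3(ii) bounds the gain by $\{1+o_P(1)\}\log n/n$. By (R2), the second step is rejected with probability tending to one. Deleting $s$ would reverse an accepted step and raise $\mathcal C$, so $\hat B=1$. □
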